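# A Short Proof of the Cutoff Bound for Partially Observable Stochastic Shortest-Path Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider zero-sum stochastic shortest-path games in which a partially informed player tries to reach a goal cheaply against a perfectly informed adversary. The main theorem of Tomášek, Horák, Aradhye, Bošanský and Chatterjee bounds what the first player loses if he must play uniformly at random after $k$ stages. We make two contributions: (1) we prove this theorem, in a slightly stronger form, from a single inequality that holds on every play, using no equilibrium strategies and no auxiliary game, and (2) by a separate argument, we show that the loss decays geometrically in $k$ and determine its exact worst case.

## 1 Introduction

In the stochastic shortest path (SSP) problem [Bertsekas and Tsitsiklis, 1991], an agent pays for each transition until it arrives at a goal, and it seeks to minimize the expected total payment. The problem has been extended to adversarial environments [Patek and Bertsekas, 1999] and to agents that do not observe the state [Chatterjee *et al.*, 2015; Horák *et al.*, 2018]. *Partially observable stochastic shortest-path games* (POSSPGs) [Tomášek *et al.*, 2021] have both features.

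Since costs are not discounted, the horizon cannot be truncated without justification. Tomášek *et al.* use the *$k$-cutoff game*, in which the agent acts freely for $k$ stages and uniformly at random afterwards. Their Theorem 1 states that this lowers the value by at most an explicit constant divided by $k$, and their algorithm takes its depth limit from this theorem.[^1]

Their proof introduces a third game, with no payment after stage $k$, and places the true value between the values of the two finite games. It then takes a Nash equilibrium of each finite game, pairs the agent's strategy from one with the adversary's strategy from the other, and estimates the probability that this pair reaches the goal in time. The single-agent predecessor of the argument is due to [Chatterjee *et al.*, 2015], who obtain additive and multiplicative approximations from optimal finite-horizon strategies.

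We keep one observation from these works, the one behind Markov's inequality: a play that is unfinished after $k$ stages has already paid $k$ times the minimum cost. We use it to compare the *payoffs* of the two games directly. On every play, the penalty at the cutoff is at most a fixed multiple of the cost already paid, and an inequality between payoffs passes to values without any strategy having to be chosen. This is the entire proof (Section 3.1).

Section 4 is a supplement that the proof does not need. It replaces the $1/k$ rate by an optimal geometric one. Related results are known for a single, fully informed agent. Horizons logarithmic in the precision suffice for SSP [Cohen *et al.*, 2021; Chen *et al.*, 2021], and value iteration converges geometrically when the cost-to-go is at most a constant times the stage cost [Lincoln and Rantzer, 2006]. We use a comparison of this last kind, together with the recurrence familiar from the analysis of greedy submodular maximization [Nemhauser *et al.*, 1978].

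## 2 One-sided Partially Observable Stochastic Games

We first recall the dynamics of a one-sided game [Horák *et al.*, 2017]. There are finite sets $S$ of states, $A_1$ and $A_2$ of actions, and $O$ of observations. The initial state $s^{(0)}$ is drawn from a *belief* $b\in\Delta(S)$. In stage $t\ge1$ the players simultaneously select actions $a_1^{(t)}$ and $a_2^{(t)}$, and player 1 gets the reward $R(s^{(t-1)},a_1^{(t)},a_2^{(t)})$. The pair $(o^{(t)},s^{(t)})$ is then drawn from $T(\cdot\mid s^{(t-1)},a_1^{(t)},a_2^{(t)})$. A *play* is an infinite sequence of stages whose transitions all have positive probability under $T$.

Player 1, the maximizer, sees only his own actions and observations, so his strategies are maps $\sigma_1:(A_1O)^*\to\Delta(A_1)$. Player 2, the minimizer, sees the whole history, so his strategies are maps $\sigma_2:S(A_1A_2OS)^*\to\Delta(A_2)$. We write $\mathbb{E}_{b,\sigma_1,\sigma_2}$ for the resulting expectation over plays.

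## 3 Partially Observable Stochastic Shortest-Path Games

A POSSPG $G$ is a one-sided game with an initial belief $b_{\text{init}}$, a set $S_G\subsetneq S$ of goal states, and the total reward as its objective. Denote the cost of the first $j$ stages by

$$X_j=-\sum_{t=1}^{j}R(s^{(t-1)},a_1^{(t)},a_2^{(t)}),\qquad 0\le j\le\infty .$$

The payoff and the value of $G$ are

$$U_b^\infty(\sigma_1,\sigma_2)=-\mathbb{E}_{b,\sigma_1,\sigma_2}[X_\infty],\qquad V^*(b)=\sup_{\sigma_1}\inf_{\sigma_2}U_b^\infty(\sigma_1,\sigma_2).\tag{1}$$

Let $\sigma_{\text{unif}}$ be the strategy of player 1 that always picks an action uniformly at random, and let $\mathrm{val}^{\sigma_{\text{unif}}}(b)=\inf_{\sigma_2}U_b^\infty(\sigma_{\text{unif}},\sigma_2)$. We work under the assumptions of [Tomášek *et al.*, 2021]:[^2]

- Goal states are absorbing and have reward $0$. In all other states, every reward is at most a constant $\overline R<0$.
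- The function $\mathrm{val}^{\sigma_{\text{unif}}}$ is finite.

To have nonnegative quantities, we put

$$c=-\overline R,\qquad u(b)=-\mathrm{val}^{\sigma_{\text{unif}}}(b),\qquad M=\max_b u(b),$$

and we write $u(s)$ when the belief is concentrated on $s$. Player 2 sees the initial state, so he can choose his reply to $\sigma_{\text{unif}}$ separately for each one. Hence

$$u(b)=\sum_{s\in S}b(s)\,u(s).\tag{2}$$

In particular, $M=\max_s u(s)$ is finite. Note also that $u(s)=0$ for $s\in S_G$.

### 3.1 $k$-cutoff Game

The $k$-cutoff game $G_k$ stops after $k$ stages and charges player 1 the cost of continuing uniformly. That is, its payoff is

$$U_b^k(\sigma_1,\sigma_2)=-\mathbb{E}_{b,\sigma_1,\sigma_2}\big[X_k+u(b^{(k+1)})\big],$$

where the belief $b^{(k+1)}$ is the conditional distribution of $s^{(k)}$ given the first $k$ actions and observations of player 1. By (2), $u(b^{(k+1)})$ is a conditional expectation of $u(s^{(k)})$, so equivalently

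$$U_b^k(\sigma_1,\sigma_2)=-\mathbb{E}_{b,\sigma_1,\sigma_2}\big[X_k+u(s^{(k)})\big].\tag{3}$$

We let $G_k$ have the same strategies as $G$, since moves after stage $k$ do not affect (3). Its value is $V_k^*(b)=\sup_{\sigma_1}\inf_{\sigma_2}U_b^k(\sigma_1,\sigma_2)$.

We can now prove the main result. Its last sentence is Theorem 1 of [Tomášek *et al.*, 2021].

**Theorem 1.** *For every $k\ge1$ and $b\in\Delta(S)$,*

$$V^*(b)-V_k^*(b)\;\le\;\frac{M}{kc}\,|V^*(b)|\;\le\;\frac{M}{kc}\,u(b).\tag{4}$$

*In particular, with $p_k=[k\overline R-\mathrm{val}^{\sigma_{\text{unif}}}(b_{\text{init}})]/(k\overline R)$, we have*

$$V^*(b_{\text{init}})-V_k^*(b_{\text{init}})\le-(1-p_k)\min_b\mathrm{val}^{\sigma_{\text{unif}}}(b).$$

*Proof.* Every play satisfies

$$u(s^{(k)})\le\frac{M}{kc}\,X_k.\tag{5}$$

Indeed, if $s^{(k)}\in S_G$, the left side is $0$. Otherwise the first $k$ stages were all played outside the absorbing set $S_G$, so $X_k\ge kc$ and the right side is at least $M$.

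As $X_k\le X_\infty$, substituting (5) into (3) gives $U_b^k\ge\left(1+\frac{M}{kc}\right)U_b^\infty$ for every pair of strategies. Applying $\sup_{\sigma_1}\inf_{\sigma_2}$ to both sides, we get

$$V_k^*(b)\ge\Big(1+\frac{M}{kc}\Big)V^*(b).$$

Player 1 may use $\sigma_{\text{unif}}$, so $-u(b)\le V^*(b)\le0$, and (4) follows. The last claim is the case $b=b_{\text{init}}$, because $1-p_k=u(b_{\text{init}})/(kc)$ and $-\min_b\mathrm{val}^{\sigma_{\text{unif}}}(b)=M$. □

The proof does not require optimal strategies to exist in either game. It also works unchanged with $\inf\sup$ in place of $\sup\inf$, so no minimax theorem is involved. The depth limit of [Tomášek *et al.*, 2021] can be read off from (4).

**Corollary 1.** *If $\varepsilon>0$, $k\ge1$ and $k\ge M\,u(b_{\text{init}})/(c\varepsilon)$, then $V^*(b_{\text{init}})-V_k^*(b_{\text{init}})\le\varepsilon$.*

## 4 The Exact Worst-Case Loss

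Inequality (5) charges the penalty to the stages before the cutoff. Charging it to the next stage instead, and doing so for every cutoff time up to $k$, gives the best possible bound. Since $M\ge c$, the number $\theta=1-c/M$ lies in $[0,1)$.

### 4.1 A Geometric Bound

**Proposition 1.** *Suppose that $\sigma_1$ plays uniformly in all stages after stage $j\ge0$. Then for all $b$ and $\sigma_2$, the sequence $\mathbb{E}_{b,\sigma_1,\sigma_2}[X_t+u(s^{(t)})]$ is nonincreasing for $t\ge j$.*

*Proof.* Against $\sigma_{\text{unif}}$ from a state $s$, player 2 can start with any action $a_2$, observe the new state $s'$, and then force an expected further cost arbitrarily close to $u(s')$. Therefore

$$\frac1{|A_1|}\sum_{a_1}\Big[-R(s,a_1,a_2)+\sum_{o,s'}T(o,s'\mid s,a_1,a_2)\,u(s')\Big]\le u(s).$$

Take $t\ge j$, $s=s^{(t)}$ and $a_2=a_2^{(t+1)}$. The left side is then the conditional expectation of $X_{t+1}-X_t+u(s^{(t+1)})$ given the history through stage $t$ and the action $a_2^{(t+1)}$. Taking expectations proves the claim. □

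With $j=k$ and $t\to\infty$, Proposition 1 and monotone convergence give $U_b^\infty\ge U_b^k$ whenever player 1 plays uniformly after stage $k$. Thus the loss $V^*(b)-V_k^*(b)$ is nonnegative.

The next proof uses the minimax theorem in the following form: a finite two-player zero-sum extensive-form game with perfect recall has a value, and both players have optimal behavioral strategies [von Neumann, 1928; Kuhn, 1953]. By (3), $G_k$ is such a game.

**Theorem 2.** *For every $k\ge1$ and $b\in\Delta(S)$, we have $V^*(b)-V_k^*(b)\le\theta^{k+1}u(b)$.*

*Proof.* Put $w=-V_k^*(b)$. Let $\sigma_2$ be optimal for player 2 in $G_k$ and arbitrary after stage $k$. Fix any $\sigma_1$, write $\mathbb{E}$ for $\mathbb{E}_{b,\sigma_1,\sigma_2}$, and let $x_j=\mathbb{E}[X_j]$. We claim that for $0\le j\le k$,

$$w\;\le\;x_j+\mathbb{E}[u(s^{(j)})]\;\le\;x_j+\frac Mc\,(x_{j+1}-x_j).\tag{6}$$

For the first inequality, let player 1 follow $\sigma_1$ for $j$ stages and play uniformly afterwards. His expected cost against $\sigma_2$ in $G_k$ is at least $w$ by the choice of $\sigma_2$, and at most $x_j+\mathbb{E}[u(s^{(j)})]$ by Proposition 1. For the second inequality, note that on every play either $u(s^{(j)})=0$, or else $u(s^{(j)})\le M$ and stage $j+1$ costs at least $c$.

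Rearranging (6) gives $w-x_{j+1}\le\theta\,(w-x_j)$. Since $x_0=0$, it follows that $w-x_{k+1}\le\theta^{k+1}w$. The case $j=0$ of (6) also gives $w\le u(b)$. Hence

$$U_b^\infty(\sigma_1,\sigma_2)\le-x_{k+1}\le V_k^*(b)+\theta^{k+1}u(b).$$

As $\sigma_1$ was arbitrary, the same bound holds for $V^*(b)$. □

Since $\theta\le e^{-c/M}$ and $u(b)\le M$, a depth logarithmic in $1/\varepsilon$ is enough.

**Corollary 2.** *If $\varepsilon>0$, $k\ge1$ and $k\ge(M/c)\ln(M/\varepsilon)$, then $V^*(b)-V_k^*(b)\le\varepsilon$ for every $b$.*

### 4.2 Tightness

**Proposition 2.** *For all $M\ge c>0$ and $k\ge1$, some POSSPG with these parameters attains equality in Theorem 2, with $u(b_{\text{init}})=M$.*

*Proof.* Take non-goal states $0,\dots,k$ and one goal state, and start in state $0$. Player 1 has two actions, player 2 has one, and the observations play no role. In a state $i<k$, both actions cost $c$ and lead to $i+1$ with probability $\theta$ and to the goal otherwise. In state $k$, both actions lead to the goal, one at cost $c$ and the other at cost $2M-c$.

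Then $u(k)=M$. Since $c+\theta M=M$, backward induction gives $u(i)=M$ for all $i\le k$. No choice in the first $k$ stages has any effect, so $V_k^*(b_{\text{init}})=-M$. In $G$, state $k$ is reached with probability $\theta^k$. It is optimal to always take the action that is cheaper in that state, which saves $M-c=\theta M$ there compared with uniform play. Thus $V^*(b_{\text{init}})-V_k^*(b_{\text{init}})=\theta^{k+1}M$. □

## 5 Conclusion

The cutoff bound for POSSPGs holds because, on each play, the cost in the cutoff game is at most $1+M/(kc)$ times the cost in the original game. A second argument, which uses the minimax theorem for the finite game, shows that the worst-case loss is exactly $M(1-c/M)^{k+1}$. Both arguments rely on costs being bounded away from zero outside the goal, so games with cost-free transitions would need a different approach.

[^1]: A later journal article [Tomášek *et al.*, 2024] continues this line of work. We did not have access to its text, and our comparison is with the 2021 proof.

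[^2]: Their model also informs player 1 when the goal has been reached. Our proofs hold with or without this signal.
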